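\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\SR}{\mathrm{SR}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Determining the Number of Factors in a Two-Way Factor Model by
White-Noise Ratios: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

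\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the max-type and sum-type ratio estimators of
\citet{Xia2025} for the numbers of factors in a matrix-variate time series.
Their consistency theorem cannot be proved as stated: it is false, and under its
hypotheses no estimator is consistent. We give a short proof of a corrected
theorem. The correction adds a moment condition and two non-degeneracy
conditions, and puts an explicit floor under the denominators of the ratios. It
keeps the original growth condition and dependence structure, and needs no
eigenvalue gaps. Furthermore, we prove that the original estimators, with no
floor, are consistent for well-conditioned Gaussian errors when the numbers of
rows and columns are of smaller order than the sample size.
\end{abstract}

\section{Introduction}

Factor models reduce a high-dimensional time series to a few latent components,
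and the number of components has to be estimated first. Ratios of consecutive
eigenvalues are a common tool for this purpose; see, for vector-valued data,
\citet{LY2012}, \citet{AH2013} and \citet{LWY2017}. For matrix-valued data,
\citet{Wang2019} introduced a model with separate row and column loadings, and
\citet{Yu2022} projected on one loading space to estimate the other.

The main difficulty with a ratio estimator lies beyond the true number of
factors, where one small quantity is divided by another. \citet{LY2012} left this
range open, and \citet{ZPYZ2024} pointed out that a plain ratio can be
inconsistent. \citet{XXZ2015} and \citet{CGY2015} obtained consistency by adding a
ridge term, and \citet{HCZ2022} did so for matrix and tensor series, with and
without projection. In a different direction, \citet{GT2022} counted factors by
testing the remaining components for white noise.

\citet{Xia2025} combined ratios with white-noise statistics. The main result
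there, Theorem~3.3, asserts that the resulting estimators are consistent without
any ridge term. The arXiv text contains no proof and refers to a lemma that it
does not include. A journal version with a supplement has since been accepted
\citep{XLL2026}. We have not examined its statements or proofs, so everything we
say about Xia's theorems concerns the arXiv text.

Our aim was a simple proof of that theorem at full strength. No such proof exists,
because the theorem is false. We prove the following instead.
\begin{itemize}
\item[(1)] The theorem fails for three separate reasons, and one of them rules out
every estimator (Section~\ref{sec:ex}).
\item[(2)] Under the additional Assumption~\ref{as:new}, Xia's estimators
asymptotically do not underestimate. They become consistent once their
denominators are given a floor, which does not involve the unknown factor
strengths (Theorem~\ref{th:main}).
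\item[(3)] For well-conditioned Gaussian errors the floor can be removed
(Theorem~\ref{th:gauss}).
\end{itemize}

The proof of (2) is the whole of Appendix~\ref{app:main}, and three observations
keep it short. First, one variance bound covers all projections of a given rank
at once, so the estimated projection needs neither a rate nor an expansion.
Second, no sample eigenvector is compared with a population eigenvector, so no
eigenvalue gaps are needed. Third, the max-type and sum-type statistics lie between
the same two bounds, so they share one proof. Apart from elementary matrix theory,
only Davydov's covariance inequality is used. The floor is a variant of the ridge
device above, and \citet{HCZ2022} is the closest earlier work to (2) that we know.
The proof of (3) is separate and somewhat longer.

The paper proceeds as follows. Section~2 gives the model and the conditions.
Section~3 defines the estimators and states the theorems. Section~4 presents the
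counterexamples, and Section~5 concludes. Proofs are in the Appendix.

We write $|x|$ for the Euclidean norm, and $\|A\|_2$, $\|A\|_F$ and $|A|_\infty$
for the spectral, Frobenius and entrywise maximum norms. Also
$\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For matrices, $O_p$ and $o_p$
refer to $\|\cdot\|_2$. The constant $\cC$ may change from line to line and does
not depend on $n,p,q$ or $t$.

\section{Methodology}

\subsection{Two-way Factor Models}

We observe $p\times q$ matrices
\begin{equation}\label{eq:model}
Y_t=RF_tC^\top+E_t,\qquad t=1,\dots,n,
\end{equation}
where the $r\times c$ factors $F_t$ and the errors $E_t$ have mean zero, and the
loadings $R$ and $C$ are deterministic. We let $n,p,q\to\infty$ with $r,c\ge1$
fixed. The procedure uses fixed integers $m\ge\max(r,c)$ and $K\ge h_0\ge1$;
\citet{Xia2025} takes $h_0=2$ and $K=3$.

\subsection{Regularity Conditions}

Put $\Sigma_{ef}(h)=\Cov(\vect E_t,\vect F_{t+h})$, define $\Sigma_{fe}(h)$,
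$\Sigma_f(h)$ and $\Sigma_e(h)$ in the same way, and let $\Sigma_e=\Sigma_e(0)$.
The conditions of \citet{Xia2025} are as follows, with all bounds uniform in $t$.

\begin{assumption}\label{as:xia}\leavevmode
\begin{itemize}
\item[(C1)] For some $\delta,\omega\in[0,1]$, the squared singular values of $R$
are of exact order $p^{1-\delta}$, and those of $C$ are of exact order
$q^{1-\omega}$.
\item[(C2)] $(F_t,E_t)$ is $\alpha$-mixing, with
$\sum_{h\ge1}\alpha(h)^{1-2/\gamma}\le\cC$ for some $\gamma>2$.
\item[(C3)] $\E|F_{t,ij}|^{2\gamma}\le\cC$. For some $0\le h\le h_0$,
$\Sigma_f(h)$ has rank $\max(r,c)$ and its nonzero singular values are of exact
order one.
\item[(C4)] $|\Sigma_e(h)|_\infty=O(n^{-1})$ for $h\ge1$.
\item[(C5)] $|\Sigma_e|_\infty\le\cC$. For $h\ge0$, $\Sigma_{fe}(h)=0$ and
$\|\Sigma_{ef}(h)\|_2=o(p^{(1-\delta)/2}q^{(1-\omega)/2})$.
\end{itemize}
\end{assumption}

Set
\[
s=p^{1-\delta}q^{1-\omega},\qquad
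\eps=p^\delta q^\omega n^{-1/2}=\frac{pq}{s\sqrt n}.
\]
As in \citet{Xia2025}, we use (C1) to absorb two bounded, boundedly invertible
matrices into $F_t$, so that
\[
Y_t=\sqrt s\,QF_tV^\top+E_t,\qquad Q^\top Q=I_r,\quad V^\top V=I_c.
\]
Define the bounded $r\times r$ matrices
\[
A_h=\frac1{n-h}\sum_{t=1}^{n-h}\E(F_tF_{t+h}^\top),\qquad
N=\sum_{h=1}^{h_0}A_h^\top A_h .
\]
We add the following conditions.

\begin{assumption}\label{as:new}
For some constant $\kappa>0$ and all large $n$:
\begin{itemize}
\item[(A1)] $\E|E_{t,ij}|^{2\gamma}\le\cC$;
\item[(A2)] the eigenvalues of $N$ are at least $\kappa$;
\item[(A3)] $\min_{\lambda\in\mathbb R}|Nx-\lambda x|
+\max_{1\le h\le K}|x^\top A_hx|\ge\kappa$ for every unit vector $x$.
\end{itemize}
Conditions (A2) and (A3) also hold with $F_t^\top$ in place of $F_t$.
\end{assumption}

Condition (A1) gives the errors the moments that (C3) gives the factors. If the
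$A_h$ do not depend on $n$, then (A2) says that $N$ is nonsingular. By
compactness, (A3) then says that each eigenvector $x$ of $N$ has
$x^\top A_hx\ne0$ for some $h\le K$. This makes precise the premise of the method,
that the series is not white noise along any of the leading eigenvectors. Both
conditions hold if the symmetric part of some $A_h$ with $h\le h_0$ is uniformly
positive definite. Repeated eigenvalues are allowed, and our proofs do not use the
rank condition in (C3).

\section{The Two-Step Procedure for Identifying the Numbers of Factors}

We describe the estimation of $r$. The estimators of $c$ are obtained by applying
the same procedure to $Y_t^\top$. Eigenvectors are orthonormal, ordered by
decreasing eigenvalue, and chosen as measurable functions of the matrix.

\subsection{Transformed Factor Models}

In the first step, put $S_h=n^{-1}\sum_{t=1}^{n-h}Y_t^\top Y_{t+h}$, and let
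$\wh P$ be the orthogonal projection on the first $m$ eigenvectors of
$\sum_{h=1}^{h_0}S_h^\top S_h$. In the second step, form
\[
\wh\Omega(h)=\frac1{n-h}\sum_{t=1}^{n-h}Y_t\wh PY_{t+h}^\top,\qquad
\wh M=\sum_{h=1}^{h_0}\wh\Omega(h)^\top\wh\Omega(h).
\]
These are the matrices of \citet{Xia2025}, up to scalar factors that cancel in the
ratios. Let $u_1,\dots,u_p$ be the eigenvectors of $\wh M$, and put
$W_i=(u_i,\dots,u_p)$.

\subsection{Max-type and Sum-type Estimators}

With $\wh\Gamma_i(h)=W_i^\top\wh\Omega(h)W_i$, the statistics are
\[
\wh T_i=\sqrt n\max_{1\le h\le K}|\wh\Gamma_i(h)|_\infty,\qquad
\wh G_i=\sum_{h=1}^K\|\wh\Gamma_i(h)\|_F^2,\qquad
\wh D_i=\wh G_i-\wh G_{i+1}.
\]
Xia's estimators are
\begin{equation}\label{eq:orig}
\wh r_{\MR}=\argmax_{1\le i\le p/2}\frac{\wh T_i}{\wh T_{i+1}},\qquad
\wh r_{\SR}=\argmax_{1\le i\le p/2}\frac{\wh D_i}{\wh D_{i+1}}.
\end{equation}
We read $x/0$ as $\infty$ for $x>0$; the treatment of $0/0$ and of ties will not
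matter. For any fixed $\theta>0$, the floored estimators are
\begin{equation}\label{eq:floor}
\wh r^{\,*}_{\MR}=\argmax_{1\le i\le p/2}
\frac{\wh T_i}{\max(\wh T_{i+1},\,\theta pq)},\qquad
\wh r^{\,*}_{\SR}=\argmax_{1\le i\le p/2}
\frac{\wh D_i}{\max(\wh D_{i+1},\,\theta^2p^2q^2/n)}.
\end{equation}

\subsection{Asymptotic Properties of the Estimators}

Theorem~3.3 of \citet{Xia2025} asserts that the estimators \eqref{eq:orig} and
their column versions are consistent under Assumption~\ref{as:xia}, $\eps\to0$ and
the following condition, which is Assumption~3.1 there.
\begin{itemize}
\item[(D)] The population version of $\wh M$ has $r$ distinct positive
eigenvalues, and its column counterpart has $c$.
\end{itemize}
For white errors independent of the factors, the population version of $\wh M$ is
$s^2QNQ^\top$. Thus (A2) is a uniform form of the positivity in (D). The theorems
below use Assumption~\ref{as:new} in place of (D). Each of them also holds for the
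columns, with $c$ in place of $r$.

\begin{theorem}\label{th:max}
Under Assumptions~\ref{as:xia} and~\ref{as:new} and $\eps\to0$,
\[
\wh T_{r+1}/\wh T_r=O_p(p^\delta q^\omega n^{-1/2}).
\]
\end{theorem}

\begin{theorem}\label{th:sum}
Under Assumptions~\ref{as:xia} and~\ref{as:new} and $\eps\to0$,
\[
\wh D_{r+1}/\wh D_r=O_p(p^{2\delta}q^{2\omega}n^{-1}).
\]
\end{theorem}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:xia} and~\ref{as:new} and $\eps\to0$,
\[
\Pb(\wh r^{\,*}_{\MR}=r)\to1,\qquad \Pb(\wh r^{\,*}_{\SR}=r)\to1.
\]
Moreover, $\Pb(\wh r_{\MR}\ge r)\to1$ and $\Pb(\wh r_{\SR}\ge r)\to1$.
\end{theorem}

To remove the floor we need the errors to spread over all directions.

\begin{assumption}\label{as:gauss}
The vectors $\vect E_t$ are i.i.d.\ $\mathcal N(0,\Sigma_e)$ and independent of
the factor process. The eigenvalues of $\Sigma_e$ lie in $[\sigma^2,\cC]$ for a
constant $\sigma>0$. Also $p+q=o(n)$ and $K>h_0$.
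\end{assumption}

\begin{theorem}\label{th:gauss}
Under Assumptions~\ref{as:xia}, \ref{as:new} and~\ref{as:gauss} and $\eps\to0$,
\[
\Pb(\wh r_{\MR}=r)\to1,\qquad \Pb(\wh r_{\SR}=r)\to1.
\]
\end{theorem}

\begin{remark}
First, Theorem~\ref{th:sum} has the rate stated by \citet{Xia2025}. The rate
stated there for the max-type ratio is $\eps^2$, but Example~\ref{ex:over}
attains the rate $\eps$ of Theorem~\ref{th:max}. Second,
Theorem~\ref{th:main} retains weak factors, arbitrary contemporaneous correlation
of the errors, and the serial and cross-correlations allowed by (C4) and (C5).
Third, the floor is a worst-case noise level. It may be conservative in finite
samples, and we do not study the choice of $\theta$.
\end{remark}

\section{Counterexamples}\label{sec:ex}

Take $p=q$ even, $\delta=\omega=0$, $h_0=2$, $K=3$ and $m\ge2$. Then $s=p^2$ and
$\eps=n^{-1/2}$. Let $a,b\in\mathbb R^p$ be orthonormal vectors with entries
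$\pm p^{-1/2}$. Let $x_t,y_t,e_t$ and the entries of the $p\times p$ matrices $Z_t$
be independent $\mathcal N(0,1)$ variables, and put $f_t=x_t+x_{t-1}$ and
$g_t=y_t+y_{t-1}$. We always take $c=1$ and $V=a$, with $Q=a$ if $r=1$ and
$Q=(a,b)$ if $r=2$.

In each model below, $(F_t,E_t)$ is $2$-dependent and $\Sigma_f(1)=A_1$ is a fixed
nonsingular matrix. The errors are white, independent of the factors and of
bounded variance. Hence Assumption~\ref{as:xia} holds. Condition (D) holds because
$N$ has distinct positive eigenvalues and its column counterpart
$\sum_{h\le2}(\operatorname{tr}A_h)^2$ is positive. So every model satisfies all
the hypotheses of Xia's theorem.

\begin{example}[Without (A1), no estimator is consistent]\label{ex:none}
Let $\eta_t$ be i.i.d., independent of the other variables, equal to $\pm n$ with
probability $1/(2n^2)$ each and to $0$ otherwise. Consider the two models
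\begin{align*}
r=2:&\qquad F_t=(2f_t,g_t)^\top, && E_t=Z_t;\\
r=1:&\qquad F_t=2f_t, && E_t=p\,(g_t+\eta_t-\eta_{t-1})\,ba^\top+Z_t.
\end{align*}
Here $N=\diag(16,1)$ and $N=16$, and both models satisfy (A2) and (A3). The errors
of the second model have variance $5$. They are white because the lag-one
autocovariances of $g_t$ and $\eta_t-\eta_{t-1}$ are $1$ and $-1$. The two samples
coincide if $\eta_0=\dots=\eta_n=0$, which has probability at least
$1-(n+1)/n^2$. Therefore no estimator of $r$ is consistent in both models.
\end{example}

This already disproves the theorem. The next two examples show that it also fails
for Gaussian data. They are verified in Appendix~\ref{app:ex}.

\begin{example}[Without (A3), a factor is missed]\label{ex:under}
Let $r=2$, $E_t=Z_t$, $p^4=o(n)$ and
\[
F_t=(x_t+y_{t-1}+e_t+e_{t-2},\ x_{t-1}+y_t)^\top .
\]
Then $A_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
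$A_2=\diag(1,0)$, $A_3=0$ and $N=\diag(2,1)$. Conditions (A1) and (A2) and
Assumption~\ref{as:gauss} hold. The second factor is correlated with the past of
the first, but is white on its own. For each of the four estimators in
\eqref{eq:orig} and \eqref{eq:floor}, the ratio at $i=1$ exceeds the ratio at
$i=2$ with probability tending to one, so $\Pb(\wh r=r)\to0$.
\end{example}

\begin{example}[Without a floor, a direction of the errors is counted]\label{ex:over}
Let $r=1$, $F_t=f_t$ and
\[
E_t=p\,e_t\,ba^\top+\tau Z_t,\qquad 0<\tau\le\min(1,\sqrt p/n^2).
\]
For instance, $\tau=n^{-2}$ works for any $p$, and $\tau=1$ works for $p\ge n^4$.
Here $N=1$, Assumption~\ref{as:new} holds and $\Sigma_e$ is positive definite.
Nevertheless $\Pb(\wh r_{\MR}>r)\to1$ and $\Pb(\wh r_{\SR}>r)\to1$. Moreover,
$\wh T_2/\wh T_1$ is of exact order $n^{-1/2}$ in probability.
\end{example}

\section{Conclusion}

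The consistency theorem of \citet{Xia2025} does not hold under its stated
hypotheses. With Assumption~\ref{as:new}, both white-noise statistics, suitably
normalized, are of exact order one up to the true number of factors and are
$O_p(\eps)$ after it. This one fact gives both rates and the consistency of the
floored estimators. The original estimators also need a lower bound on the small
statistics, which we proved for well-conditioned Gaussian errors. Their
consistency for other error distributions is not settled here.

\appendix
\section*{Appendix: Lemmas and Proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}

The assumptions, $s$ and $\eps$ are unchanged by transposing the data, so it is
enough to treat the rows. Lags $h$ range over $1,\dots,K$ unless stated otherwise.

\subsection{Proofs of Theorems~\ref{th:max}--\ref{th:main}}\label{app:main}

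Throughout this subsection, Assumptions~\ref{as:xia} and~\ref{as:new} hold and
$\eps\to0$. We use the inequality of \citet{Dav1968}: if $U$ and $U'$ are measurable
with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then
$|\Cov(U,U')|\le\cC\alpha^{1-2/\gamma}\|U\|_{L^\gamma}\|U'\|_{L^\gamma}$.
Its use for sample autocovariances is standard; see \citet{Wang2019}. For a
$q\times q$ matrix $P$, put
\[
B_h(P)=\frac1{s(n-h)}\sum_{t=1}^{n-h}Y_tPY_{t+h}^\top .
\]

\begin{lemma}\label{lem:var}
Let $P=I_q$, or let $P$ be a data-dependent orthogonal projection of rank $m$ with
$PV=V+o_p(1)$. Then
\[
B_h(P)=QA_hQ^\top+o_p(1),\qquad B_h(P)(I_p-QQ^\top)=O_p(\eps).
\]
\end{lemma}

\begin{proof}
Let $\mu_{ij}=\max_t\|Y_{t,ij}\|_{L^{2\gamma}}$. By (C3) and (A1),
$\mu_{ij}\le\cC(1+\sqrt s\,|Q_{i\cdot}||V_{j\cdot}|)$, so
$\sum_{i,j}\mu_{ij}^2\le\cC pq$. Let $\Delta_{ij,kl}$ be the average over
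$t\le n-h$ of $Y_{t,ij}Y_{t+h,kl}$, minus its mean. Each product has $L^\gamma$
norm at most $\mu_{ij}\mu_{kl}$. Apply Cauchy--Schwarz to pairs of times at most
$h$ apart, and Davydov's inequality to the other pairs. By (C2),
\[
\|\Delta_{ij,kl}\|_{L^2}\le\cC n^{-1/2}\mu_{ij}\mu_{kl}.
\]
Let $\bar B_h$ be the deterministic linear map $P\mapsto\E B_h(P)$. The $(i,k)$
entry of $B_h(P)-\bar B_h(P)$ is $s^{-1}\sum_{j,l}P_{jl}\Delta_{ij,kl}$. We claim
that
\begin{equation}\label{eq:dev}
\|B_h(P)-\bar B_h(P)\|_F=O_p(\eps).
\end{equation}
For all projections of rank $m$ at once, Cauchy--Schwarz bounds the squared norm
by $ms^{-2}\sum\Delta_{ij,kl}^2$, whose mean is at most $\cC\eps^2$. For $P=I_q$,
the triangle inequality in $L^2$ bounds the mean of the squared norm by
$\cC s^{-2}n^{-1}\sum_{i,k}(\sum_j\mu_{ij}\mu_{kj})^2\le\cC\eps^2$. This proves
\eqref{eq:dev}.

Since $\Sigma_{fe}(h)=0$, for deterministic $P$ the matrix $\bar B_h(P)$ is the
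average over $t$ of
\[
Q\,\E(F_tV^\top PVF_{t+h}^\top)\,Q^\top
+s^{-1/2}\,\E(E_tPVF_{t+h}^\top)\,Q^\top
+s^{-1}\E(E_tPE_{t+h}^\top).
\]
The first term is $QA_hQ^\top+O(\|PV-V\|_2)$. The second has norm at most
$c\,s^{-1/2}\|\Sigma_{ef}(h)\|_2=o(1)$, as one sees by summing over the $c$
columns of $PV$ and $F_{t+h}$. By (C4) and $\sum_{j,l}|P_{jl}|\le q\sqrt m$, the
third has entries $O(q/(sn))$, and hence norm $O(pq/(sn))=O(\eps)$. These bounds
are uniform in $P$, so a random $P$ may be substituted. Finally, the first two
terms vanish when multiplied on the right by $I_p-QQ^\top$.
\end{proof}

The next lemma is a form of the perturbation bound of
\citet[Theorems 2 and 5]{LHZ2021}. We include its proof.

\begin{lemma}\label{lem:sub}
Let $\Pi$ be an orthogonal projection of rank $k$, and let $B$ be a matrix with
$|Bx|\ge\nu|x|$ on the range of $\Pi$, where $\nu>0$. Let the columns of $W$ be the
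eigenvectors of $B^\top B$ after the first $k$. Then
$\|\Pi W\|_2\le2\|B(I-\Pi)\|_2/\nu$.
\end{lemma}

\begin{proof}
The $(k+1)$th singular value of $B$ equals $\|BW\|_2$, and by the min-max
principle it is at most $\|B(I-\Pi)\|_2$. Therefore
\[
\nu\|\Pi W\|_2\le\|B\Pi W\|_2\le\|BW\|_2+\|B(I-\Pi)W\|_2\le2\|B(I-\Pi)\|_2.
\qedhere
\]
\end{proof}

From now on $B_h=B_h(\wh P)=\wh\Omega(h)/s$, and $z_i$ denotes either of the two
sequences
\[
z_i=\wh T_i/(s\sqrt n)\qquad\text{or}\qquad z_i=\wh D_i^{1/2}/s .
\]
Note that $\wh D_i$ is the sum, over $h$, of the squared entries that lie in the
first row or first column of $\wh\Gamma_i(h)$. So in both cases
\begin{equation}\label{eq:sand}
\max_h\max_{k\ge i}|u_k^\top B_hu_i|\ \le\ z_i\ \le\
\sqrt{2K}\,\max_h\|W_i^\top B_hW_i\|_2 ,
\end{equation}
and the right side is non-increasing in $i$. The estimators \eqref{eq:orig}
maximize $z_i/z_{i+1}$, and the estimators \eqref{eq:floor} maximize
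$z_i/\max(z_{i+1},\theta\eps)$.

\begin{lemma}\label{lem:sep}
We have $\max_{i>r}z_i=O_p(\eps)$. For $i\le r$, we have $z_i=O_p(1)$ and
$z_i\ge\kappa-o_p(1)$.
\end{lemma}

\begin{proof}
\emph{The projection.} Apply Lemma~\ref{lem:var} to the transposed data with
$P=I_p$. Its conclusions hold for $S_h/s$, because $(n-h)/n\to1$. By (A2), with
probability tending to one, Lemma~\ref{lem:sub} applies to the vertical stack of
$S_1/s,\dots,S_{h_0}/s$ with $\Pi=VV^\top$ and $\nu^2=\kappa/2$. As $m\ge c$, it
gives $(I_q-\wh P)V=O_p(\eps)$. So Lemma~\ref{lem:var} applies to $\wh P$.

\emph{Indices $i>r$.} In the same way, apply Lemma~\ref{lem:sub} to the stack of
$B_1,\dots,B_{h_0}$ with $\Pi=QQ^\top$. This gives
\begin{equation}\label{eq:QW}
\|Q^\top W_{r+1}\|_2\le O_p(1)\max_h\|B_h(I_p-QQ^\top)\|_2=O_p(\eps).
\end{equation}
Since $B_h=O_p(1)$, it follows that
\[
B_hW_{r+1}=B_hQQ^\top W_{r+1}+B_h(I_p-QQ^\top)W_{r+1}=O_p(\eps).
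\]
Both upper bounds now follow from \eqref{eq:sand}.

\emph{Indices $i\le r$.} We have $s^{-2}\wh M=QNQ^\top+o_p(1)$. By (A2), its $i$th
eigenvalue satisfies $\lambda_i\ge\kappa-o_p(1)$, and
\[
\lambda_iu_i=QNQ^\top u_i+o_p(1).
\]
Hence $u_i=Qx+o_p(1)$ for a unit vector $x$ with $Nx=\lambda_ix+o_p(1)$. By
\eqref{eq:sand} and (A3),
\[
z_i\ge\max_h|u_i^\top B_hu_i|=\max_h|x^\top A_hx|+o_p(1)\ge\kappa-o_p(1).
\]
This is the only use of (A3).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:max}--\ref{th:main}]
Lemma~\ref{lem:sep} gives $z_{r+1}/z_r=O_p(\eps)$, which is Theorems~\ref{th:max}
and~\ref{th:sum}. It also shows that $z_i/z_{i+1}$ and
$z_i/\max(z_{i+1},\theta\eps)$ are $O_p(1)$ for $i<r$, and tend to infinity in
probability for $i=r$. For $i>r$, the floored ratio is at most
$\max_{j>r}z_j/(\theta\eps)=O_p(1)$. This proves Theorem~\ref{th:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}

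Put $\beta=\sqrt{(p+q)/n}$, which tends to zero under Assumption~\ref{as:gauss}.
We use two standard facts \citep[Sections 2.7, 2.8 and 4.2]{Ver2018}. The unit
sphere of $\mathbb R^d$ has a $1/8$-net of at most $17^d$ points. By Bernstein's
inequality, a sum of at most $n$ independent terms, each a product of two centred
Gaussian variables of bounded variance, deviates from its mean by more than $nx$
with probability at most $2\exp(-nx^2/\cC)$, for $0<x\le1$.

The first lemma is the usual net argument for low-rank matrices, as in
\citet{CP2011}.

\begin{lemma}\label{lem:net}
Let Assumption~\ref{as:gauss} hold.
\begin{itemize}
\item[(a)] If $\phi\in\mathbb R^n$ is a unit vector independent of the errors, then
$\sum_t\phi_tE_t=O_p(\sqrt{p+q})$.
\item[(b)] Fix integers $h,h'$, and let $J$ be a deterministic set of times, of size
of order $n$, with $J+h$ and $J+h'$ contained in $\{1,\dots,n\}$. Uniformly over
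$L,L'$ of rank at most two and Frobenius norm at most one,
\[
\frac1{|J|}\sum_{t\in J}\langle L,E_{t+h}\rangle\langle L',E_{t+h'}\rangle
=\mathbf 1_{\{h=h'\}}\vect(L)^\top\Sigma_e\vect(L')+O_p(\beta).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In (b), the singular value decomposition reduces the claim to $L=uw^\top$ and
$L'=u'w'^\top$ with four unit vectors. The deviation is linear in each vector, so
its supremum is at most twice its maximum over $1/8$-nets. If $h=h'$, the summands
are independent. Otherwise they split into two families of independent terms,
according to the parity of $\lfloor t/|h-h'|\rfloor$. Apply Bernstein's inequality
with $x$ a large multiple of $\beta$, and a union bound over $17^{2(p+q)}$ points.
For (a), apply the same net argument to $u^\top(\sum_t\phi_tE_t)w$, which given
$\phi$ is centred Gaussian with bounded variance.
\end{proof}

The next lemma shows that the errors supply a floor of their own. The
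eigenvectors use only lags up to $h_0$, and we show that lag $K$ is still random
once they are known. Conditioning a Gaussian vector on successively chosen linear
measurements is a known technique; see \citet{Bol2014}.

\begin{lemma}\label{lem:low}
In model \eqref{eq:model}, let Assumption~\ref{as:gauss} hold. There is a constant
$\kappa_0>0$ such that, with probability tending to one,
$z_i\ge\kappa_0/(s\sqrt n)$ for all $i\le p/2+1$.
\end{lemma}

\begin{proof}
Let $J$ be the set of multiples of $2K+1$ in $[1,n-K]$. Put
$H=\{\pm1,\dots,\pm K\}$ and $H'=H\setminus\{K\}$. No time $t+h$ with $t\in J$ and
$h\in H$ lies in $J$.

\emph{Step 1.} We show that for some constant $\kappa_1>0$, with probability
tending to one,
\begin{equation}\label{eq:rip}
\sum_{t\in J}\Big(\sum_{h\in H}\langle L_h,Y_{t+h}\rangle\Big)^2
\ge\kappa_1n\sum_{h\in H}\|L_h\|_F^2
\quad\text{for all $L_h$ of rank at most two.}
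\end{equation}
Normalize so that $\sum_h\|L_h\|_F^2=1$, and let
$\xi=(\sum_h\langle L_h,E_{t+h}\rangle)_{t\in J}$. The corresponding vector for the
factor part lies in the span $\mathcal F$ of the $2Krc$ vectors
$(F_{t+h,jk})_{t\in J}$. So the left side of \eqref{eq:rip} is at least the
squared distance from $\xi$ to $\mathcal F$. By Lemma~\ref{lem:net}(b),
$|\xi|^2\ge|J|(\sigma^2-O_p(\beta))$. By Lemma~\ref{lem:net}(a), applied to an
orthonormal basis of $\mathcal F$, the projection of $\xi$ on $\mathcal F$ has
squared length $O_p(p+q)=o_p(n)$. Both bounds are uniform in the $L_h$, and
\eqref{eq:rip} follows.

\emph{Step 2.} Since $\Sigma_e\succeq\sigma^2I$, we may write
$E_t=E_t'+\sigma Z_t$ for $t\in J$. Here $Z=(Z_t)_{t\in J}$ is a standard Gaussian
vector, independent of the factors, the $E_t'$ and the errors outside $J$. Condition
on all of these other variables. This determines whether \eqref{eq:rip} holds, and
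we assume that it does.

No two times in $J$ are within distance $K$, so $S_h$ and $B_h(P)$, for fixed $P$,
are affine in $Z$. Since $h_0<K$, the matrices $S_1,\dots,S_{h_0}$ depend on $Z$
only through its projection on
\[
\mathcal S_1=\Big\{\Big(\sum_{h\in H'}Y_{t+h}\Phi_h\Big)_{t\in J}:
\Phi_h\in\mathbb R^{q\times q}\Big\}.
\]
Condition on this projection. It fixes $\wh P$, and hence the larger subspace
\[
\mathcal S_2=\Big\{\Big(\sum_{h\in H'}
\big(Y_{t+h}\Phi_h+\Theta_hY_{t+h}\wh P\big)\Big)_{t\in J}:
\Phi_h\in\mathbb R^{q\times q},\ \Theta_h\in\mathbb R^{p\times p}\Big\}.
\]
Next condition on the projection of $Z$ on $\mathcal S_2$. This fixes
$B_1,\dots,B_{h_0}$, and hence $u_1,\dots,u_p$. Each subspace was fixed before the
projection on it was revealed. Therefore the remaining component $Z^\perp$ is
standard Gaussian on $\mathcal S_2^\perp$.

\emph{Step 3.} Under this conditioning, for any unit vector $v\in\mathbb R^p$,
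\[
s(n-K)\,v^\top B_Ku_i=\text{constant}+\sigma\langle Z^\perp,X\rangle,
\qquad X=(vu_i^\top Y_{t+K}\wh P)_{t\in J}.
\]
The terms $Y_{t-K}\wh PZ_t^\top$ belong to the constant because $-K\in H'$. The
variance is thus $\sigma^2\operatorname{dist}(X,\mathcal S_2)^2$.

Choose a unit vector $w$ with $\wh Pw=w$. The map
$(U_t)_{t\in J}\mapsto(v^\top U_tw)_{t\in J}$ does not increase lengths. It sends
each element of $X+\mathcal S_2$ to a vector
$(\sum_{h\in H}\langle L_h,Y_{t+h}\rangle)_{t\in J}$ with
\[
L_K=u_iw^\top,\qquad L_h=v(\Phi_hw)^\top+(\Theta_h^\top v)w^\top\quad(h\in H').
\]
All these matrices have rank at most two, and $\|L_K\|_F=1$. By \eqref{eq:rip},
$\operatorname{dist}(X,\mathcal S_2)^2\ge\kappa_1n$.

So $s\sqrt n\,B_Ku_i$ is conditionally Gaussian with covariance at least
$\sigma^2\kappa_1I_p$. Its $d=p-i+1$ coordinates along $u_i,\dots,u_p$ have joint
density at most $(2\pi\sigma^2\kappa_1)^{-d/2}$. With
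$\kappa_0=\sigma\sqrt{\kappa_1}/2$, they all lie in $[-\kappa_0,\kappa_0]$ with
probability at most $2^{-d}$. The sum of these probabilities over $i\le p/2+1$ is
at most $2^{1-p/2}\to0$. The lower bound in \eqref{eq:sand} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Splitting $Y_t$ and $Y_{t+h}$ into factor and error parts gives
\[
B_h=QB^{ff}Q^\top+QB^{fe}+B^{ef}Q^\top+B^{ee}.
\]
By (C3), $B^{ff}=O_p(1)$. Each sequence $(F_{t,jk})_t$ has length $O_p(\sqrt n)$,
so Lemma~\ref{lem:net}(a) shows that $B^{fe}$ and $B^{ef}$ are
$O_p(\beta/\sqrt s)$. Writing $\wh P$ as a sum of $m$ rank-one projections,
Lemma~\ref{lem:net}(b) gives $B^{ee}=O_p(\beta/s)$. As $s\ge1$, the inequality in
\eqref{eq:QW} now yields $Q^\top W_{r+1}=O_p(\beta/\sqrt s)$. Hence
$W_{r+1}^\top B_hW_{r+1}=O_p(\beta/s)$, and $\max_{i>r}z_i=O_p(\beta/s)$.

Combining this with Lemmas~\ref{lem:sep} and~\ref{lem:low}, we obtain
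\[
\frac{z_{r+1}}{z_r}=O_p(\beta/s),\qquad
\max_{i\le p/2,\ i\ne r}\frac{z_i}{z_{i+1}}=O_p(\beta\sqrt n).
\]
The product of the two rates is $(p+q)/(s\sqrt n)\le2\eps\to0$. So the ratio at $r$
is the unique maximum with probability tending to one.
\end{proof}

\subsection{Verification of Examples~\ref{ex:under} and~\ref{ex:over}}\label{app:ex}

Both examples satisfy (A1) and (A2), so the first two parts of the proof of
Lemma~\ref{lem:sep} apply. In particular, \eqref{eq:QW} holds and
$\rho:=a^\top\wh Pa=1+o_p(1)$.

\begin{proof}[Example~\ref{ex:under}]
By \eqref{eq:dev}, $B_h=\rho\,QA_hQ^\top+O_p(n^{-1/2})$, so
\[
s^{-2}\wh M=\rho^2(2aa^\top+bb^\top)+O_p(n^{-1/2}).
\]
Thus $\lambda_2=1+o_p(1)$ and $(\lambda_2-2\rho^2)\,a^\top u_2=O_p(n^{-1/2})$.
With \eqref{eq:QW}, this gives $a^\top W_2=O_p(n^{-1/2})$, and hence
$|a^\top u_1|=1+o_p(1)$. The three matrices $QA_hQ^\top$ are $ab^\top+ba^\top$,
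$aa^\top$ and $0$. Therefore \eqref{eq:sand} gives
\[
z_1\ge|u_1^\top B_2u_1|=1+o_p(1),\qquad z_2=O_p(n^{-1/2}).
\]
So the reciprocal of the ratio at $i=1$ is $O_p(n^{-1/2})$, with or without the
floor. By Lemma~\ref{lem:low}, the ratio at $i=2$ is at most
$z_2/z_3=O_p(p^2)=o_p(\sqrt n)$.
\end{proof}

\begin{proof}[Example~\ref{ex:over}]
Here $Y_t/p=(f_ta+e_tb)a^\top+\tau Z_t/p$, and $\E\|Z_t\|_2^2=O(p)$
\citep[Section 4.4]{Ver2018}. Since $\tau/\sqrt p\le n^{-2}$,
\[
B_h=\rho\,(a,b)\Lambda_h(a,b)^\top+O_p(n^{-2}),
\]
where $\Lambda_h=O_p(1)$ is the lag-$h$ sample autocovariance of $(f_t,e_t)^\top$.
By the central limit theorem for $1$-dependent sequences,
\[
\Lambda_1=\begin{pmatrix}1+o_p(1)&O_p(n^{-1/2})\\
O_p(n^{-1/2})&\zeta_nn^{-1/2}\end{pmatrix},
\qquad\zeta_n\xrightarrow{\ d\ }\mathcal N(0,1).
\]
Computing the determinant shows that the least singular value of $\Lambda_1$ is
$(|\zeta_n|+o_p(1))n^{-1/2}$. Also $1/\zeta_n=O_p(1)$. Apply Lemma~\ref{lem:sub} to
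the stack of $B_1,B_2$ with $\Pi=aa^\top+bb^\top$. It gives
$\Pi W_3=O_p(n^{-3/2})$, and so $z_3=O_p(n^{-3/2})$.

By \eqref{eq:QW}, $a^\top W_2=O_p(n^{-1/2})$. Hence $|a^\top u_1|=1+o_p(1)$ and
$b^\top u_1=o_p(1)$. As $b^\top W_3=o_p(1)$, we get $|b^\top u_2|=1+o_p(1)$.
Consequently
\[
z_2\ge|u_2^\top B_1u_2|=(|\zeta_n|+o_p(1))\,n^{-1/2}.
\]
With Lemma~\ref{lem:sep}, this shows that $z_1/z_2$ is of exact order $\sqrt n$,
whereas $z_3/z_2=O_p(n^{-1})$. So the ratio at $i=2$ exceeds the ratio at $i=1$
with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahn and Horenstein(2013)]{AH2013}
Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of
factors. \emph{Econometrica} 81, 1203--1227.

\bibitem[Bolthausen(2014)]{Bol2014}
Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations
for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical
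Physics} 325, 333--366.

\bibitem[Cand\`es and Plan(2011)]{CP2011}
Cand\`es, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix
recovery from a minimal number of noisy random measurements. \emph{IEEE
Transactions on Information Theory} 57, 2342--2359.

\bibitem[Chang et al.(2015)]{CGY2015}
Chang, J., Guo, B. and Yao, Q. (2015). High dimensional stochastic regression with
latent factors, endogeneity and nonlinearity. \emph{Journal of Econometrics} 189,
297--312.

\bibitem[Davydov(1968)]{Dav1968}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary
stochastic processes. \emph{Theory of Probability and Its Applications} 13,
691--696.

\bibitem[Gao and Tsay(2022)]{GT2022}
Gao, Z. and Tsay, R. S. (2022). Modeling high-dimensional time series: a factor
model with dynamically dependent factors and diverging eigenvalues. \emph{Journal
of the American Statistical Association} 117, 1398--1414.

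\bibitem[Han et al.(2022)]{HCZ2022}
Han, Y., Chen, R. and Zhang, C.-H. (2022). Rank determination in tensor factor
model. \emph{Electronic Journal of Statistics} 16, 1726--1803.

\bibitem[Lam and Yao(2012)]{LY2012}
Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series:
inference for the number of factors. \emph{Annals of Statistics} 40, 694--726.

\bibitem[Li et al.(2017)]{LWY2017}
Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from
singular values of a large sample auto-covariance matrix. \emph{Annals of
Statistics} 45, 257--288.

\bibitem[Luo et al.(2021)]{LHZ2021}
Luo, Y., Han, R. and Zhang, A. R. (2021). A Schatten-$q$ low-rank matrix
perturbation analysis via perturbation projection error bound. \emph{Linear Algebra
and Its Applications} 630, 225--240. arXiv:2008.01312.

\bibitem[Vershynin(2018)]{Ver2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
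Press.

\bibitem[Wang et al.(2019)]{Wang2019}
Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued
high-dimensional time series. \emph{Journal of Econometrics} 208, 231--248.

\bibitem[Xia(2025)]{Xia2025}
Xia, Q. (2025). Determining the number of factors in two-way factor model of
high-dimensional matrix-variate time series: a white-noise based method for serial
correlation models. arXiv:2501.13614.

\bibitem[Xia et al.(2026)]{XLL2026}
Xia, Q., Li, W. K. and Liang, R. (2026). Determining the number of factors in
two-way factor model of high-dimensional matrix-variate time series: a white-noise
based method for serial correlation models. \emph{Statistica Sinica}, accepted.
doi:10.5705/ss.202025.0212.

\bibitem[Xia et al.(2015)]{XXZ2015}
Xia, Q., Xu, W. and Zhu, L. (2015). Consistently determining the number of factors
in multivariate volatility modelling. \emph{Statistica Sinica} 25, 1025--1044.

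\bibitem[Yu et al.(2022)]{Yu2022}
Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for
large-dimensional matrix factor models. \emph{Journal of Econometrics} 229,
201--217.

\bibitem[Zhang et al.(2024)]{ZPYZ2024}
Zhang, B., Pan, G., Yao, Q. and Zhou, W. (2024). Factor modeling for clustering
high-dimensional time series. \emph{Journal of the American Statistical
Association} 119, 1252--1263.

\end{thebibliography}
\end{document}
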